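# A STRONGLY POLYNOMIAL PIVOT RULE FOR THE TREE ALGORITHM FOR WEIGHTED STABLE SETS IN BIPARTITE GRAPHS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The algorithm of Frahling and Faigle finds a maximum weight stable set in a connected bipartite graph with $n$ nodes by exchanging edges of a spanning tree. Its authors proved a pseudo-polynomial bound on the number of exchanges. We give a rule for the entering edge under which $O(n^3\log n)$ exchanges suffice, for all positive real weights and every initial tree. Unrestricted choices can take exponentially many. For integral weights at most $K$, a second rule needs $O(Kn\log n)$ exchanges. On a slightly enlarged graph with a prescribed initial tree, the first rule needs $O(n^2\log n)$. These are bounds for the tree algorithm; the best flow algorithms remain asymptotically faster.

**Key words.** Bipartite graph, stable set, tree algorithm, pivot rule, strongly polynomial algorithm

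**AMS subject classifications.** 05C85, 90C27, 90C35

## 1. Introduction.

A maximum weight stable set in a bipartite graph is usually obtained from a minimum cut. Frahling and Faigle [1] proposed a method that works with spanning trees instead. It solves the problem on a tree, inserts an edge that the solution violates, removes another edge, and repeats. Their main theorem says that this process ends with an optimal solution after finitely many exchanges. For a graph with $n$ nodes and integral weights at most $K$, their analysis gives $O(Kn^2)$ exchanges and $O(Kn^4)$ time.

We show that a suitable choice of the entering edge makes the same algorithm strongly polynomial. Let $k$ be the size of the smaller side of the graph. For arbitrary positive real weights, our rule needs $O(nk^2\log n)$ exchanges, whichever initial tree and leaving edges are chosen (Theorem 3.5). Some rule is necessary, since unrestricted choices can lead to $2^{\Omega(n)}$ exchanges (Theorem 4.1).

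Better bounds hold in two situations. For integral weights at most $K$, a variant of the rule needs only $O(Kk\log(2k))$ exchanges, which for unit weights is optimal up to the logarithm (Theorem 3.6). If we may add at most $n$ nodes and prescribe the initial tree, then $O(n^2\log n)$ exchanges and $O(n^3\log n)$ time suffice for all positive real weights (Theorem 3.8).

We know of no earlier polynomial bound for this algorithm with general weights. The closest results concern other tree methods. Hochbaum [2] gave polynomial variants of the Lerchs–Grossmann algorithm, on which [1] is modelled. Goldfarb and Hao [3] proved a bound of $nm$ pivots for a primal network simplex algorithm for maximum flow in networks with $m$ arcs. A simplex rule, however, selects every pivot. In the algorithm of [1], a single exchange may trigger many augmentations over which the rule has no control.

Our results do not improve the best running time for the stable set problem itself. Flow algorithms solve it in strongly polynomial time $O(nm)$ [4] or $n^{\omega+o(1)}$ [5], where $\omega$ is the matrix multiplication exponent. For polynomially bounded integral weights they need only $m^{1+o(1)}$ time [6]; see also [7].

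Several ingredients are borrowed. Augmenting along widest paths goes back to Edmonds and Karp [8]. Our count of phases adapts Orlin's analysis of abundant arcs [9]. The ideas of steering pivots by a scaling algorithm or along a fixed augmenting cycle appear in [10] and [11]. The path length estimate in §3.5.1 is that of Hopcroft and Karp [12]. Lemma 3.7 follows the idea of [3], and §4 uses Zadeh's doubling construction [13].

Section 2 recalls the algorithm and the facts about flows needed for its analysis. The rule, which itself computes no flows, is developed in §3. In §4 we compare it with unrestricted choices.

## 2. Stable sets, trees and flows.

### 2.1. Definitions.

Throughout, $G=(V,E)$ is a connected bipartite graph with sides $\mathcal A$ and $\mathcal B$, with $n\ge2$ nodes and $m$ edges, and $k=\min\{|\mathcal A|,|\mathcal B|\}$. The node weights $c(v)$ are positive reals, and $\alpha$ is the maximum weight of a stable set of $G$.

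If $M$ and $N$ are stable in a spanning subgraph $H$, then so are
$$((M\cup N)\cap\mathcal A)\cup(M\cap N\cap\mathcal B)\quad\text{and}\quad(M\cap N\cap\mathcal A)\cup((M\cup N)\cap\mathcal B).$$
The weights of these two sets add up to $c(M)+c(N)$. Hence $H$ has a maximum weight stable set $M(H)$ such that every maximum weight stable set $N$ of $H$ satisfies
$$N\cap\mathcal A\subseteq M(H)\quad\text{and}\quad M(H)\cap\mathcal B\subseteq N.\tag{2.1}$$
This is the $<_{\mathcal A}$-maximal stable set of [1]: among the heaviest stable sets it has the most nodes in $\mathcal A$.

### 2.2. The tree algorithm.

The algorithm of [1] has the following steps.

1. Choose a spanning tree $T$ of $G$.
2. Compute the *tree solution* $M=M(T)$.
3. If $M$ is stable in $G$, stop. Otherwise choose an *entering edge* $e\in E$ with both ends in $M$.
4. On the circuit of $T+e$, choose a *leaving edge* $z$ with no end in $M$. Replace $T$ by $T+e-z$ and return to step 2.

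Steps 3 and 4 form an *exchange*. It is shown in [1] that step 2 takes $O(n)$ time, that a leaving edge always exists, and that the algorithm stops with $M(G)$ after finitely many exchanges. We call
$$g(T)=c(M(T))-\alpha\ \ge 0$$
the *gap* of $T$.

### 2.3. Flows.

Given a spanning subgraph $H$, join a new node $\rho$ to every node of $V$. A *flow* in $H$ assigns nonnegative numbers to the edges of this extended graph so that the sum at each $v\in V$ is $c(v)$. We call $f(v\rho)$ the *slack* of $v$. The *value* $|f|$ is the sum of $f$ over the edges of $H$. Edges outside $H$ are regarded as carrying $0$.

For a stable set $N$ of $H$, let $D(N)$ be the set of edges of the extended graph with no end in $N$. Summing over the nodes of $V\setminus N$ gives $c(N)=c(V)-|f|-f(D(N))$. By the max-flow min-cut theorem, the maximum value of a flow is $c(V)-c(M(H))$. So every maximum flow $f$ satisfies
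$$c(M(H))-c(N)=f(D(N)).\tag{2.2}$$

On a path $b_1,a_1,\dots,b_\ell,a_\ell$ with $b_i\in\mathcal B$ and $a_i\in\mathcal A$, the edges $b_ia_i$ are *forward* and the edges $a_ib_{i+1}$ are *backward*. The path is *augmenting* if both ends have positive slack and all backward edges carry positive flow. A flow is maximum exactly when it has no augmenting path.

A flow is *basic* if its support, including the edges at $\rho$, is a forest. A basic flow is determined by its support, so there are finitely many of them.

**LEMMA 2.1.** *Let $f$ be a basic flow in a spanning tree $T$. Then $T$ has a basic maximum flow $f'$ with $|f'(e)-f(e)|\le|f'|-|f|$ for all edges $e$, including those at $\rho$.*

*Proof.* The edges of $T$ with positive flow split $V$ into components, each with at most one node of positive slack. If $f$ is not maximum, choose an augmenting path $Q$ with the fewest edges of zero flow. Among the components that $Q$ meets, only the first and the last contain a node of positive slack. Otherwise we could start or end at such a node and use fewer zero edges.

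Thus adding $Q$ to the support creates exactly one circuit, formed by $Q$ and two edges at $\rho$. Augmenting along $Q$ as far as possible destroys this circuit, so the new flow is basic. No edge changes by more than the gain in value. Repeating the step proves the lemma. $\square$

By (2.2), a maximum flow in $T$ vanishes on the leaving edge, so it is also a flow in the next tree. The flow of value $0$ is basic. We may therefore attach a basic maximum flow to each tree of a run so that, whenever $T'$ comes after $T$, the attached flows satisfy
$$|f'(e)-f(e)|\le g(T)-g(T')\quad\text{for all edges }e.\tag{2.3}$$

## 3. The pivot rule.

Let $X$ be a single node or an edge of $T$. Write $\beta_T(X)$ for the maximum weight of a stable set of $T$ that contains no node of $X$. The *margin* of $X$ is
$$\sigma_T(X)=c(M(T))-\beta_T(X).$$
By (2.2), every maximum flow $f$ in $T$ satisfies
$$\sigma_T(v)\ge f(v\rho)\quad\text{and}\quad\sigma_T(uv)\ge f(uv).\tag{3.1}$$
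The rule rests on the fact that the numbers $\beta$ never increase.

**LEMMA 3.1.** *Consider an exchange $T'=T+e-z$, and put $M=M(T)$ and $M'=M(T')$.*

(a) *We have $c(M')\le c(M)$. In case of equality, $M'\cap\mathcal A\subsetneq M\cap\mathcal A$ and $M'\cap\mathcal B\supsetneq M\cap\mathcal B$.*

(b) *If $X$ is a node or an edge of $T-z$, then $\beta_{T'}(X)\le\beta_T(X)$.*

*Proof.* Let $L$ and $R$ be the components of $T-z$, and let $N$ be stable in $T'$. Since $M$ contains no end of $z$, both
$$N_1=(N\cap L)\cup(M\cap R)\quad\text{and}\quad N_2=(M\cap L)\cup(N\cap R)$$
are stable in $T$. Each weighs at most $c(M)$, and together they weigh $c(M)+c(N)$. Hence $c(N)\le c(N_j)\le c(M)$ for $j=1,2$.

For (a), take $N=M'$. In case of equality, $N_1$ and $N_2$ have maximum weight in $T$, and (2.1) gives both inclusions. They are strict because $M'\ne M$, the two sets weigh the same, and all node weights are positive.

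For (b), let $N$ attain $\beta_{T'}(X)$ and assume that $X$ lies in $L$. Then $N_1$ avoids $X$ as well, and $c(N_1)\ge c(N)$. $\square$

A *guide* for $T$ is a simple path $P=(b_1,a_1,\dots,b_\ell,a_\ell)$ in $G$ from $\mathcal B$ to $\mathcal A$ whose backward edges belong to $T$. Its *length* is $\ell\le k$. Its *width* is the smallest margin among $b_1$, $a_\ell$ and the backward edges.

The **widest guide rule** groups the exchanges into *phases*:

1. Find a guide $P$ of maximum width $\delta$ for the current tree.
2. If $\delta=0$, complete the run with arbitrary entering edges.
3. Otherwise start a phase. In each exchange, enter $b_ia_i$, where $i$ is the smallest index with $a_i$ in the current tree solution.
4. End the phase as soon as the weight of the tree solution has dropped by at least $\delta$, and return to 1.

The leaving edges are arbitrary. We show in §3.2 that step 3 is well defined.

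### 3.1. Computing the margins.

For a tree edge $uv$, consider the component of $T-uv$ that contains $u$. Let $\mu(u,v)$ be the loss in maximum stable set weight in this component when $u$ is forbidden. The dynamic program of [1] gives
$$\mu(u,v)=\max\Big\{0,\ c(u)-\sum_{xu\in T,\ x\ne v}\mu(x,u)\Big\}.$$
All these numbers are found in $O(n)$ time by one pass towards a root and one pass away from it. The margins are then
$$\sigma_T(v)=\max\Big\{0,\ c(v)-\sum_{xv\in T}\mu(x,v)\Big\},\qquad\sigma_T(uv)=\max\{\mu(u,v),\mu(v,u)\}.$$

### 3.2. The length of a phase.

**LEMMA 3.2.** *Let $P$ be any guide of length $\ell$ and width $\delta>0$ for a tree $T_0$. Follow $P$ as in step 3. As long as the tree solution $M$ weighs more than $c(M(T_0))-\delta$, the index $i$ exists and*
$$b_1,\dots,b_i,a_i\in M,\qquad a_1,\dots,a_{i-1}\notin M.\tag{3.2}$$
*In particular, $b_ia_i$ may enter. After at most $\ell(\ell+1)/2$ exchanges the weight has dropped by at least $\delta$. Consequently $\delta\le g(T_0)$.*

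*Proof.* Let $X$ be $b_1$, $a_\ell$ or a backward edge. We claim that $X$ belongs to the current tree $T$ and that $\beta_T(X)\le c(M(T_0))-\delta$. This holds initially. If it holds and $c(M)>c(M(T_0))-\delta$, then $M$ contains a node of $X$. So $X$ is not the leaving edge, and Lemma 3.1(b) carries the claim to the next tree.

Thus $b_1,a_\ell\in M$, and $a_j\notin M$ implies $b_{j+1}\in M$. This proves (3.2).

Now consider
$$\Phi=\sum_{j:\ b_ja_j\notin T}(\ell+1-j),$$
an integer between $0$ and $\ell(\ell+1)/2$. The entering edge lowers $\Phi$ by $\ell+1-i$. The leaving edge affects $\Phi$ only if it is a forward edge $b_ja_j$. In that case $b_j\notin M$, so $j>i$ by (3.2). Hence every exchange lowers $\Phi$ by at least $1$. $\square$

### 3.3. The number of phases.

Consider a tree $T$ with gap $g>0$ and the basic maximum flow $f$ attached to it in §2.3. The support $F$ of $f$ is a forest on $V\cup\{\rho\}$, so it has at most $n$ edges.

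Call an edge *heavy* if $f(e)>g$. The heavy edges split $V\cup\{\rho\}$ into components, and those not containing $\rho$ are called *clusters*. For $X\subseteq V$ put
$$w(X)=c(X\cap\mathcal B)-c(X\cap\mathcal A).$$
This is a signed sum of the flows on the edges with exactly one end in $X$. For a cluster none of these edges is heavy, so $|w(X)|\le ng$. We call a cluster *active* if $|w(X)|>g/(2n)$. An active cluster therefore satisfies
$$|w(X)|/n\ \le\ g\ <\ 2n\,|w(X)|.\tag{3.3}$$

**LEMMA 3.3.** *Let $p$ be the number of active clusters and $\delta$ the maximum width of a guide. Then $g\le2p\delta$.*

*Proof.* Let $C\subseteq V$ be the smallest set with the following properties:

- $C$ contains every $b\in\mathcal B$ of slack greater than $\delta$.
- With $b\in\mathcal B$, it contains all neighbours of $b$ in $G$.
- With $a\in\mathcal A$, it contains every $b\in\mathcal B$ with $f(ab)>\delta$.

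No node of $C\cap\mathcal A$ has slack greater than $\delta$. Otherwise the path leading to it would be a guide of width greater than $\delta$, by (3.1).

The set $N=(C\cap\mathcal B)\cup(\mathcal A\setminus C)$ is stable in $G$. Put $D=D(N)\cap F$. By construction, every edge of $D$ carries at most $\delta$. Since $\delta\le g$ by Lemma 3.2, no edge of $D$ is heavy. From (2.2) and $c(N)\le\alpha$ we get
$$g\le f(D).$$

Call the components of $F-D$ *pieces*, and let $Y$ be a piece not containing $\rho$. It is a union of clusters. Each edge of $F$ inside $Y$ has exactly one end in $N$. As $Y$ is connected, $Y\cap N$ is either $Y\cap\mathcal A$ or $Y\cap\mathcal B$. Each edge of $F$ with exactly one end in $Y$ lies in $D$, so that end is in $Y\setminus N$. The total flow on these boundary edges is therefore
$$c(Y\setminus N)-c(Y\cap N)=|w(Y)|.$$

Root every component of $F$, using $\rho$ as the root of its own component. Assign to each $e\in D$ the piece $Y_e$ immediately below it. These pieces are distinct and avoid $\rho$, and we have shown that
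$$f(e)\le\min\{\delta,|w(Y_e)|\}.$$
At most $p$ of the pieces contain an active cluster. The others are made up of at most $n$ inactive clusters altogether. Hence
$$g\le f(D)\le p\delta+n\cdot\frac g{2n},$$
which is the assertion. $\square$

By Lemmas 3.2 and 3.3, the rule starts a new phase exactly when the gap is positive.

**LEMMA 3.4.** *There are at most $4n(1+\ln(2n^2))$ phases.*

*Proof.* By (2.3), a heavy edge stays heavy. So clusters can only merge with each other or with the component of $\rho$. The sets that ever occur as clusters form a laminar family on $V$, and there are fewer than $2n$ of them.

Let $g_t$ and $g_{t+1}$ be the gaps at the start and the end of phase $t$. Let $p_t$ be the number of active clusters at its start. Lemma 3.3 gives $g_{t+1}\le(1-1/(2p_t))\,g_t$. Put
$$x_t=\min\{1,\ \ln(g_t/g_{t+1})\},$$
with $x_t=1$ if $g_{t+1}=0$. Then $2p_tx_t\ge1$. So the number of phases is at most
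$$2\sum_tp_tx_t=2\sum_X\ \sum_{t:\ X\text{ active at the start of phase }t}x_t .$$
For a fixed $X$, let $t_1$ and $t_2$ be the first and last index in the inner sum. That sum is at most $\ln(g_{t_1}/g_{t_2})+1$, which is at most $\ln(2n^2)+1$ by (3.3). $\square$

Once the gap is $0$, the weight no longer changes. By Lemma 3.1(a), each further exchange shrinks $M\cap\mathcal A$ and enlarges $M\cap\mathcal B$, which can happen at most $k$ times. Together with Lemmas 3.2 and 3.4, this gives our main result.

**THEOREM 3.5.** *Let $G$ be a connected bipartite graph with positive real node weights. For every initial spanning tree and every admissible choice of leaving edges, the tree algorithm with the widest guide rule finds the $<_{\mathcal A}$-maximal stable set after at most*
$$2nk(k+1)\big(1+\ln(2n^2)\big)+k=O(nk^2\log n)$$
*exchanges.*

### 3.4. Complexity analysis of the rule.

- The margins at the start of a phase take $O(n)$ operations by §3.1.
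- A widest guide is a bottleneck path in the following network. Each edge of $G$ gives an arc from $\mathcal B$ to $\mathcal A$ of infinite capacity. Each tree edge gives an arc from $\mathcal A$ to $\mathcal B$ with its margin as capacity. The node margins are the capacities of arcs from a source to $\mathcal B$ and from $\mathcal A$ to a sink. Dijkstra's method finds the path in $O(n^2)$ operations.
- An exchange within a phase takes $O(n)$ operations: we scan the guide, walk around the circuit and solve the new tree.
- Each of the at most $k$ final exchanges takes $O(m)$ operations.

The total is $O(n^2k^2\log n+n^3\log n)=O(n^4\log n)$. Weights are only added, subtracted and compared, and all intermediate numbers are signed sums of $O(n)$ node weights. Hence the algorithm is strongly polynomial.

### 3.5. Further improvements.

#### 3.5.1. Small integral weights.

The **shortest guide rule** chooses a guide of minimum length among those of positive width. It ends the phase as soon as the weight drops at all, and otherwise agrees with the widest guide rule.

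Suppose that entering $b_ia_i$ leaves the weight unchanged. By Lemma 3.1(a), the new solution still contains $b_i$ and still avoids $a_1,\dots,a_{i-1}$. It then avoids $a_i$ too, so the index $i$ increases. A phase with a guide of length $\ell$ therefore has at most $\ell$ exchanges.

Let $\nu=c(V)-\alpha$ be the maximum flow value in $G$. Consider a tree with gap $g>0$, a maximum flow $f$ in this tree, and a maximum flow $f^*$ in $G$. Flow decomposition of $f^*-f$ yields augmenting paths for $f$ of total value $g$, which together use each edge $e$ backwards by at most $f(e)$. Since $|f|=\nu-g$, one of these paths has at most $(\nu-g)/g$ backward edges. By (3.1) it is a guide of positive width, and its length is at most $\nu/g$.

For integral weights, the phases start with distinct gaps in $\{1,\dots,\nu\}$. Their total number of exchanges is thus at most
$$\sum_{g=1}^{\nu}\min\{k,\nu/g\}\le\int_0^\nu\min\{k,\nu/x\}\,dx=\nu(1+\ln k).$$
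Each guide is found by breadth-first search in $O(m)$ time. If all weights are at most $K$, then $\nu\le Kk$. We obtain:

**THEOREM 3.6.** *Suppose that the weights are integers between $1$ and $K$. For every initial tree and all admissible leaving edges, the shortest guide rule needs at most $Kk(1+\ln k)+k$ exchanges and $O(Kk(m+n\log n))$ time.*

For unit weights, no rule can improve the number of exchanges by more than a logarithmic factor in the worst case. Indeed, start in $K_{k,k}$, $k\ge2$, with a double star. Its gap is $k-2$. An exchange lowers the weight by at most $1$, because deleting one end of the entering edge from $M$ leaves a stable set of the new tree.

#### 3.5.2. Choice of the initial tree.

We return to real weights. Call a spanning tree *anchored* at $r\in\mathcal B$ if it carries a flow with zero slack on $\mathcal B\setminus\{r\}$. Augmentations never increase a slack, so this flow may be taken to be maximum. It then vanishes on the leaving edge. Hence all later trees are anchored at $r$ too.

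**LEMMA 3.7.** *If the initial tree is anchored, then a phase of the widest guide rule with a guide of length $\ell$ has at most $\ell$ exchanges.*

*Proof.* For the current tree $T$ and its solution $M$, put $S=(M\cap\mathcal B)\cup(\mathcal A\setminus M)$. The edges of $T$ between $S$ and $V\setminus S$ are exactly those with no end in $M$.

We first show that every component $Y$ of $T[S]$ contains $r$. Take a maximum flow with zero slack on $\mathcal B\setminus\{r\}$. By (2.2), it vanishes on the tree edges with exactly one end in $Y$, and it has zero slack on $Y\cap\mathcal A$. If $r\notin Y$, it follows that $c(Y\cap\mathcal A)=c(Y\cap\mathcal B)>0$. Then $M\triangle Y$ is a maximum weight stable set of $T$ that violates (2.1).

So $T[S]$ is a subtree containing $r$ throughout the phase. An exchange removes none of its edges.

Suppose now that $b_ia_i$ has entered. We claim that for the rest of the phase this edge stays in the tree, and that the set
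$$U=\{r,b_1,a_1,\dots,a_{i-1},b_i\}$$
lies in the component of $T-b_ia_i$ containing $b_i$. When the edge enters, (3.2) gives $U\subseteq S$. The subtree $T[S]$ keeps $U$ connected without the new edge, so the claim holds at that moment.

Let $b_ja_j$ enter later. If $j<i$, both its ends lie in $U$. The circuit then stays within one component of $T-b_ia_i$, and neither component changes its node set. If $j>i$, then $U\cup\{a_i\}\subseteq S$ by (3.2), so the tree paths between these nodes are unchanged. This proves the claim. Hence every forward edge enters at most once. $\square$

An anchored tree is always available after a small enlargement of $G$. For each $b\in\mathcal B$, add to $\mathcal A$ a node $b'$ of weight $c(b)$. Add to $\mathcal B$ a node $r$ whose weight is twice the total weight of the nodes $b'$. Add all edges $rb'$ and $b'b$, and call the result $G^+$. It has at most $2n$ nodes.

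A stable set of $G^+$ without $r$ becomes heavier when its nodes $b'$ are replaced by $r$. Therefore $M(G^+)=M(G)\cup\{r\}$.

Let $T^+$ consist of the new edges and one edge of $G$ at each original node of $\mathcal A$. This is a spanning tree, and the flow with $f(bb')=c(b)$ for all original $b\in\mathcal B$ shows that it is anchored at $r$. Lemmas 3.4 and 3.7 and the estimates of §3.4 now give:

**THEOREM 3.8.** *For arbitrary positive real weights, run the tree algorithm on $G^+$ from the initial tree $T^+$ with the widest guide rule. It returns $M(G)\cup\{r\}$ after $O(n^2\log n)$ exchanges and $O(n^3\log n)$ operations.*

## 4. Comparison with unrestricted choices.

The termination theorem of [1] allows any entering edge. We show that no bound polynomial in $n$ holds in that generality.

### 4.1. Sweeps.

Consider a bipartite graph with two terminals $u\in\mathcal B$ and $v\in\mathcal A$, and with fixed positive weights on the other nodes. A *sweep of length $L$* consists of:

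- numbers $0=\lambda_0<\lambda_1<\dots<\lambda_{L+1}$;
- spanning trees $T_0,\dots,T_L$ with $T_j=T_{j-1}+e_j-z_j\neq T_{j-1}$;
- for $0<\lambda<\lambda_{L+1}$, a flow $f_\lambda$ without slack for the terminal weights $c(u)=c(v)=\lambda$.

We require that $f_\lambda$ depend continuously on $\lambda$. Its support must be $T_j$ for $\lambda_j<\lambda<\lambda_{j+1}$, and $T_{j-1}\cap T_j$ for $\lambda=\lambda_j$.

On a fixed tree, raising $\lambda$ raises the flow on the forward edges of the $u$–$v$ path, lowers it on the backward edges, and changes nothing else. So $z_j$ is a backward edge of this path in $T_{j-1}$, and $e_j$ is a forward edge of it in $T_j$. Let $U\ni u$ and $W\ni v$ be the components of $T_{j-1}\cap T_j$, and put
$$M_j=(U\cap\mathcal B)\cup(W\cap\mathcal A).$$
This set is stable in $T_{j-1}$. It contains both ends of $e_j$ and no end of $z_j$.

Now fix $c(u)=c(v)=\lambda_{L+1}$. Then $f_{\lambda_j}$ becomes a flow in $T_{j-1}$ with positive slack exactly at $u$ and $v$. It vanishes on $D(M_j)$, so both the flow and $M_j$ are optimal. By (2.2), every optimal stable set contains $u$, $v$ and one end of each edge of $T_{j-1}\cap T_j$. This forces $M(T_{j-1})=M_j$. Hence $T_0,\dots,T_L$ is the beginning of a legal run of the tree algorithm.

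### 4.2. Doubling a sweep.

A single edge $uv$ has a sweep of length $0$. Given a sweep of length $L$, choose $\xi$ and $\eta$ with $\lambda_L<\xi<\eta<\lambda_{L+1}$. Add nodes $u',y\in\mathcal B$ and $x,v'\in\mathcal A$, and put $c(u)=c(x)=\xi$ and $c(v)=c(y)=\eta$. The new terminals are $u'$ and $v'$. The table lists the six new edges and the new flows.

| range | $u'x$ | $ux$ | $u'v$ | $yv$ | $yv'$ | $uv'$ | old edges |
|---|---|---|---|---|---|---|---|
| $0<\lambda\le\xi$ | $\lambda$ | $\xi-\lambda$ | $0$ | $\eta-\lambda$ | $\lambda$ | $0$ | $f_\lambda$ |
| $\xi\le\lambda\le\eta$ | $\xi$ | $0$ | $\lambda-\xi$ | $\eta-\lambda$ | $\lambda$ | $0$ | $f_\xi$ |
| $\eta\le\lambda<\xi+\eta$ | $\xi$ | $0$ | $\lambda-\xi$ | $0$ | $\eta$ | $\lambda-\eta$ | $f_{\xi+\eta-\lambda}$ |

In each row the flows add up to the required weight at every node. In the interior of each range, four new edges are positive, and they extend any spanning tree of the old graph to one of the new graph.

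The old sweep is first traversed forwards. Then $u'v$ replaces $ux$ at $\lambda=\xi$, and $uv'$ replaces $yv$ at $\lambda=\eta$. Finally the old sweep is traversed backwards. This is a sweep of length $2L+2$, and induction yields:

**THEOREM 4.1.** *For every $h\ge0$ there is a connected bipartite graph with $4h+2$ nodes and positive weights on which the tree algorithm makes at least $2^{h+1}-2$ exchanges, for a suitable initial tree and suitable admissible choices of edges.*

## 5. Summary.

With unrestricted entering edges, the algorithm of Frahling and Faigle can be exponential. The widest guide rule makes it strongly polynomial, with $O(nk^2\log n)$ exchanges from any initial tree. For bounded integral weights, the shortest guide rule needs only $O(k\log(2k))$ exchanges. We do not know whether the bound $O(n^2\log n)$, proved here for anchored initial trees, can be achieved from every initial tree with real weights.

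## REFERENCES

[1] U. Faigle and G. Frahling, *A combinatorial algorithm for weighted stable sets in bipartite graphs*, Discrete Applied Mathematics, 154 (2006), pp. 1380–1391.

[2] D. S. Hochbaum, *A new-old algorithm for minimum-cut and maximum-flow in closure graphs*, Networks, 37 (2001), pp. 171–193.

[3] D. Goldfarb and J. Hao, *A primal simplex algorithm that solves the maximum flow problem in at most $nm$ pivots and $O(n^2m)$ time*, Mathematical Programming, 47 (1990), pp. 353–365.

[4] J. B. Orlin, *Max flows in $O(nm)$ time, or better*, Proc. STOC 2013, pp. 765–774.

[5] D. Dadush, J. B. Orlin, A. Sidford and L. A. Végh, *From incremental transitive cover to strongly polynomial maximum flow*, arXiv:2510.20368, 2025.

[6] J. van den Brand, L. Chen, R. Kyng, Y. P. Liu, R. Peng, M. Probst Gutenberg, S. Sachdeva and A. Sidford, *A deterministic almost-linear time algorithm for minimum-cost flow*, Proc. FOCS 2023.

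[7] *Maximum flow and minimum-cost flow in near-linear time*, preprint, arXiv:2612.21496, 2026.

[8] J. Edmonds and R. M. Karp, *Theoretical improvements in algorithmic efficiency for network flow problems*, Journal of the ACM, 19 (1972), pp. 248–264.

[9] J. B. Orlin, *A faster strongly polynomial minimum cost flow algorithm*, Operations Research, 41 (1993), pp. 338–350.

[10] J. B. Orlin, S. A. Plotkin and É. Tardos, *Polynomial dual network simplex algorithms*, Mathematical Programming, 60 (1993), pp. 255–276.

[11] P. T. Sokkalingam, P. Sharma and R. K. Ahuja, *A new pivot selection rule for the network simplex algorithm*, Mathematical Programming, 78 (1997), pp. 149–158.

[12] J. E. Hopcroft and R. M. Karp, *An $n^{5/2}$ algorithm for maximum matchings in bipartite graphs*, SIAM Journal on Computing, 2 (1973), pp. 225–231.

[13] N. Zadeh, *A bad network problem for the simplex method and other minimum cost flow algorithms*, Mathematical Programming, 5 (1973), pp. 255–266.
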